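\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}

\begin{document}

\title{Common shocks in large contests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study contests with a continuum of agents in which an unobserved common shock may change the way effort turns into performance. For continuous success functions with a variable budget, we characterize those that arise in this way. The key axiom is a complete monotonicity condition, and one further axiom, Reciprocity, characterizes additive noise. Although winning probabilities average over the shock, they reveal a great deal about it. Provided that very high effort ensures high performance, the success function at a single budget determines the distribution of realized success rates in every contest. With additive noise it determines the law of the random noise distribution, up to translations.
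\end{abstract}

\bigskip

\begin{quote}
``\ldots the race is not to the swift, nor the battle to the strong\ldots\ but time and chance happeneth to them all.''

\hfill In: \emph{Ecclesiastes} 9:11
\end{quote}

\newpage

\section{Introduction}

In a large contest, individual luck averages out. This is the basis of the \emph{Random Performance Functions (RPFs)} of \citet{AC}: performance is drawn from a distribution that depends on effort, and a deterministic cutoff exhausts the budget of prizes. They show that, given continuity and monotonicity conditions, a \emph{Contest Success Function (CSF)} is an RPF exactly when it is co-monotonic, meaning that all effort levels agree on which of two competitions is tougher. They propose checking this property on the success rates of grant applications.

Some luck does not average out. One year's review panel is discerning and the next is erratic; one exam separates the best students and another separates the weakest. A shock that adds the same amount to every performance cancels, but shocks like these do not, and the CSF that agents face is then an average over states. We call it a \emph{mixed RPF}. Which CSFs have this form? And what can be learned about the shock by someone who sees only the average?

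Theorem \ref{thm-char} answers the first question for continuous CSFs defined at all budgets. Its key axiom is Total Monotonicity. When the budget is exponentially distributed, stronger competition hurts an agent, it hurts less if the competition has already been strengthened, and so on to every order. The axiom concerns one effort level at a time and says that each agent could hold coherent beliefs about their place in the ranking. Market clearing then forces all these beliefs to come from a single model. The states of this model may be less regular than those of an RPF; for instance, performance is only weakly increasing in effort. No bounded order of inequalities is enough (Proposition \ref{prop-order}).

Theorem \ref{thm-id} answers the second question. As in an RPF, we assume that very high effort ensures high performance. Then the CSF at one budget, known for all competitions, determines the \emph{distribution} of realized success rates at every competition and budget. It follows that a mixture of RPFs is co-monotonic only if almost all of its components coincide. Thus the test proposed by Azrieli and Chambers, applied to the entire CSF, detects every shock to an RPF that affects anyone's chances.

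In Theorem \ref{thm-add} performance is effort plus noise, and the shock selects the noise distribution. Among mixed RPFs this case is characterized by Reciprocity: two groups of equal size harm each other equally by raising their efforts. The law of the random noise distribution is then unique up to translations (Proposition \ref{prop-unique}). Without additivity the mixture need not be unique.

The closest work is \citet{AC}, whose two characterizations and uniqueness result concern a single state. Other studies of large contests, such as \citet{OS}, \citet{MTV}, \citet{AO} and \citet{VB}, focus on equilibrium and design. Common shocks are a classical reason for using tournaments \citep{LR,GS,NS}. For finite contests, \citet{Sk} gives axioms for Tullock's CSF and \citet{FL} derive its multi-prize version from noisy rankings. We know of no earlier characterization or identification result for large contests with common shocks.

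Several of our tools come from stochastic choice. Total Monotonicity is a counterpart of the inequalities of \citet{BM}, and our proof uses the theorem of \citet{Fa}. In that theory choice probabilities determine the law of each upper contour set but not the law of the ranking \citep{Fi,Tu}; Section \ref{sec-id} has the same pattern. Characterizing probabilities of half-spaces by complete monotonicity is an idea of \citet{HS} in production theory, and recovering a distribution from them is familiar from random coefficient models \citep{IT}. Reciprocity is modeled on the symmetry condition of the Williams--Daly--Zachary theorem \citep[see][]{Mc}. We use it through an identity of the kind by which \citet{Me} characterized Palm measures.

\section{Contest success functions}

Effort levels lie in $E=(0,\infty)$. A \emph{competition} is a finite Borel measure $p$ on $E$, and $M$ is the set of competitions with the weak topology. The \emph{budget} $k>0$ is the mass of prizes. We write $\delta_e$ for the Dirac measure, $p\dotplus t$ for the shift of $p$ to the right by $t$, and $\ip{p}{x}=\int x(a)\,dp(a)$.

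\begin{definition}
A CSF is a continuous mapping $W:E\times M\times(0,\infty)\to[0,1]$ such that $W(e,p,k)=1$ whenever $p(E)\le k$, and
\begin{equation}\label{eq-clear}
\int W(e,p,k)\,dp(e)=\min\{k,p(E)\}.
\end{equation}
\end{definition}

Here $W(e,p,k)$ is the probability that effort $e$ wins. \citet{AC} do not make continuity part of the definition. They also fix $k\in(0,1)$ and restrict $p$ to $\Delta_k=\{p\in M: k<p(E)\le1\}$. Our characterizations use the larger domain, while our uniqueness results need only theirs.

\section{Mixed Random Performance Functions}

After efforts are chosen, a state $\theta$ is drawn. Given the state, performances are independent and the best performers win.

\begin{definition}\label{def-model}
A \emph{performance model} consists of a random state $\theta$ and cdfs $F^\theta_e$ on $\RR$, with $F_e^\theta(y)$ jointly measurable in $(\theta,e,y)$, such that:
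\begin{enumerate}
\item For each $e$, the cdf $F_e^\theta$ is continuous almost surely.
\item For each $\theta$ and $y$, the mapping $e\mapsto F_e^\theta(y)$ is non-increasing and tends to $0$ as $e\uparrow\infty$.
\end{enumerate}
The mass of agents above $y$, the cutoff, and the \emph{realized success rate} are
\begin{gather*}
T_p^\theta(y)=\int[1-F_a^\theta(y)]\,dp(a),\qquad s^\theta(p,k)=\inf\{y:T^\theta_p(y)\le k\},\\
W^\theta(e,p,k)=1-F_e^\theta(s^\theta(p,k)),
\end{gather*}
with $F_e^\theta(-\infty)=0$. The model \emph{generates} $W=\EE W^\theta$. A \emph{mixed RPF} is a CSF generated by some performance model.
\end{definition}

For each $p$, Fubini's theorem shows that $T_p^\theta$ is almost surely continuous, so the market clears in almost every state. Call a model \emph{regular} if in every state $F^\theta_e(y)$ is continuous and strictly monotone in each of $e$ and $y$. An RPF is a function generated by a regular model with one state.

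\begin{remark}
Every regular model generates a CSF, so all mixtures of RPFs are mixed RPFs. Indeed, if $(p_n,k_n)\to(p,k)$ then $T^\theta_{p_n}\to T^\theta_p$ pointwise, and strict monotonicity gives $s^\theta(p_n,k_n)\to s^\theta(p,k)$ in $[-\infty,\infty)$. Hence each $W^\theta$ is continuous, and so is $W$.
\end{remark}

Consider an agent with effort $e$, whose performance $Y$ has cdf $F_e^\theta$ given $\theta$. The agent's \emph{standing} is the random function
$$X(a)=1-F_a^\theta(Y),\qquad a\in E.$$
It records the fraction of rivals at each effort level who do better. It is non-decreasing with limit $1$. Write $\PP_e$ and $\EE_e$ for probability and expectation in this experiment. Since $\ip pX=T^\theta_p(Y)$ is at most $k$ exactly when $Y\ge s^\theta(p,k)$,
\begin{equation}\label{eq-standing}
W^\theta(e,p,k)=\PP_e(\ip pX\le k\mid\theta),\qquad W(e,p,k)=\PP_e(\ip pX\le k).
\end{equation}

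\subsection{Characterization}

Let
$$L(e,p)=\int_0^\infty W(e,p,k)\exp(-k)\,dk$$
be the probability of winning when the budget is exponentially distributed. A \emph{strengthening} is a signed measure of the form $m\delta_b$ (entry) or $m(\delta_b-\delta_a)$ with $a<b$ (escalation), where $m>0$.

\bigskip
\noindent\textbf{Scale Invariance:} $W(e,tp,tk)=W(e,p,k)$ for all $e,p,k$ and all $t>0$.

\medskip
\noindent\textbf{Attainability:} $\lim_{e\uparrow\infty}W(e,p,k)=1$ for all $p,k$.

\medskip
\noindent\textbf{Total Monotonicity:} For all $e,p$, all $n\ge1$, and all strengthenings $q_1,\dots,q_n$ for which the measures below belong to $M$,
\begin{equation}\label{eq-TM}
\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}L\Big(e,\;p+\sum_{i\in S}q_i\Big)\ge0 .
\end{equation}

We call $n$ the \emph{order} of the inequality. Averaging over the budget matters: $W$ itself equals $1$ until the mass of entrants reaches $k$ and falls afterwards, so it violates the inequalities of order two.

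\begin{theorem}\label{thm-char}
A CSF is a mixed RPF if and only if it satisfies Scale Invariance, Attainability, and Total Monotonicity.
\end{theorem}

The proof uses uniqueness of Laplace transforms and three classical results.

\begin{itemize}
\item[(B)] \emph{Bernstein--Bochner} \citep[Chapter 4]{BCR}. Let $\ell:\RR_+^d\to\RR$ be continuous. Suppose that $\sum_S(-1)^{|S|}\ell(m+\sum_{i\in S}v_i)\ge0$ for all $m$, all $n\ge0$, and all positive multiples $v_1,\dots,v_n$ of coordinate vectors. Then $\ell$ is the Laplace transform of a finite non-negative measure on $\RR_+^d$.

\item[(F)] \emph{\citet{Fa}.} Let $N$ be finite and let $\pi(\cdot,S)$ be a probability on $S$ for each non-empty $S\subseteq N$. Suppose that $\sum_{S\subseteq S'\subseteq N}(-1)^{|S'\setminus S|}\pi(u,S')\ge0$ whenever $u\in S$. Then some random linear order on $N$ ranks $u$ highest in $S$ with probability $\pi(u,S)$, for all $u\in S$.

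\item[(D)] \emph{De Finetti} \citep[Section 3]{Al}. Suppose that the law of a real array $(Y_{a,i})$, with countably many infinite rows, is invariant under finite permutations within rows. Then there are random cdfs $G_a$, conditional on which the entries are independent and $Y_{a,i}$ has cdf $G_a$.
\end{itemize}

\begin{proof}
(Necessity) Each $W^\theta$ satisfies the first two axioms, so $W$ does too. By (\ref{eq-standing}),
\begin{equation}\label{eq-laplace}
L(e,p)=\EE_e\exp(-\ip pX).
\end{equation}
The sum in (\ref{eq-TM}) is therefore
\begin{equation}\label{eq-product}
\EE_e\Big[\exp(-\ip pX)\prod_{i=1}^n\big(1-\exp(-\ip{q_i}X)\big)\Big].
\end{equation}
This is non-negative because $X$ is non-negative and non-decreasing.

\bigskip

(Sufficiency) We first construct a candidate standing for each effort level. We then combine these into a random ranking of countably many agents, and read the states off that ranking.

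\step1 Fix $e$ and a finite set $A\subset E$. For $m\in\RR_+^A$ put $p_m=\sum_a m_a\delta_a$. The function $m\mapsto L(e,p_m)$ is continuous, equals $1$ at zero, and satisfies the hypothesis of (B). It is thus the Laplace transform of a probability on $\RR_+^A$. These probabilities are consistent as $A$ varies, so they define the law $Q_e$ of a process $(\xi(a))_{a\in E}$.

For finitely supported $p$ and $t>0$, Scale Invariance gives
$$t\int_0^\infty W(e,p,k)\exp(-tk)\,dk=L(e,tp)=t\int_0^\infty Q_e(\ip p\xi\le k)\exp(-tk)\,dk.$$
Both integrands are right-continuous in $k$, so
\begin{equation}\label{eq-Q}
W(e,p,k)=Q_e(\ip p\xi\le k)\quad\text{for finitely supported }p.
\end{equation}
Taking $p=\delta_a$ and $k=1$ shows that $\xi(a)\le1$ almost surely.

Now let $a<b$ belong to $A$. By Total Monotonicity with one escalation, $m\mapsto L(e,p_m+\delta_a)-L(e,p_m+\delta_b)$ also satisfies the hypothesis of (B). It is the Laplace transform of the signed measure with density $\exp(-\xi(a))-\exp(-\xi(b))$ with respect to the marginal of $Q_e$ on $\RR^A_+$. That measure is therefore non-negative, and $\xi(a)\le\xi(b)$ almost surely.

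\step2 Take $e_1,\dots,e_n\in E$, not necessarily distinct, and $p=\sum_j m_j\delta_{e_j}$. Integrating (\ref{eq-clear}) against $\exp(-k)$ gives $\sum_i m_iL(e_i,p)=1-\exp(-\sum_jm_j)$. Equivalently,
$$\sum_i m_i\int\exp\Big(\sum_jm_j(1-\xi(e_j))\Big)dQ_{e_i}=\exp\Big(\sum_jm_j\Big)-1 .$$
Both sides are entire functions of $m$. Comparing the coefficients of $m_1\cdots m_n$ yields
\begin{equation}\label{eq-one}
\sum_i\int\prod_{j\ne i}(1-\xi(e_j))\,dQ_{e_i}=1.
\end{equation}

\step3 Let $D$ be the positive rationals. Regard $u=(a,i)\in D\times\mathbb N$ as an agent with effort $e_u=a$. For a finite set $S$ of agents and $u\in S$ define
$$\pi(u,S)=\int\prod_{v\in S\setminus\{u\}}(1-\xi(e_v))\,dQ_{e_u}.$$
By (\ref{eq-one}) this is a probability on $S$. For finite $N\supseteq S$, the alternating sum in (F) equals
$$\int\prod_{v\in S\setminus\{u\}}(1-\xi(e_v))\prod_{v\in N\setminus S}\xi(e_v)\,dQ_{e_u}\ge0 .$$
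So $\pi$ is induced on $N$ by a random order. Averaging over the permutations of $N$ that preserve effort makes the law of this order invariant under them, and does not change $\pi$. Let $N$ increase to $D\times\mathbb N$ and take a diagonal subsequence. We obtain a random linear order $\prec$ on all agents that induces $\pi$ and is invariant in law under finite permutations that preserve effort.

\step4 We represent the order by limiting frequencies, a standard device for exchangeable orders \citep[e.g.,][]{CE}. Fix a probability $\lambda$ on $D$ with all weights $\lambda_b$ positive, and set
$$U_b(u)=\lim_n\tfrac1n\#\{j\le n:(b,j)\prec u\},\qquad Y_u=\sum_{b\in D}\lambda_bU_b(u).$$
The limits exist almost surely by the strong law for exchangeable sequences. If $u\prec v$ then $U_b(u)\le U_b(v)$ for every $b$.

We claim that almost surely there are no ties. Let $u\ne v$ and $a=e_u$. Consider the first $n$ agents with effort $a$ other than $v$, with $n$ large enough to include $u$. Conditional on how many of them lie below $v$, the rank of $u$ among them is uniform. So the probability that at most $\varepsilon n$ of them lie between $u$ and $v$ is at most $2(\varepsilon n+1)/n$. If $U_a(u)=U_a(v)$, this event occurs for all large $n$. By Fatou's lemma $U_a(u)=U_a(v)$ has probability at most $2\varepsilon$, for every $\varepsilon>0$. Thus, almost surely, $u\prec v$ if and only if $Y_u<Y_v$.

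Apply (D) to the array $(Y_u)$, and take $\theta=(G_a)_{a\in D}$ as the state. The $G_a$ are almost surely continuous, as there are no ties. By the Glivenko--Cantelli theorem $U_b(u)=G_b(Y_u)$. Hence the continuous cdf $G=\sum_b\lambda_bG_b$ satisfies $G(y)=y$ for $G$-almost every $y$. Since $G$ transforms its own distribution into the uniform one, almost surely
\begin{equation}\label{eq-uniform}
\sum_b\lambda_bG_b(y)=y\quad\text{for all }y\in[0,1].
\end{equation}

Conditional independence gives $\pi(u,S)=\EE\prod_{v\in S\setminus\{u\}}G_{e_v}(Y_u)$. Efforts may be repeated in $S$, so these numbers exhaust the mixed moments of the bounded variables $G_a(Y_u)$. Consequently,
\begin{equation}\label{eq-match}
(1-G_a(Y_u))_{a\in D}\text{ has the law of }(\xi(a))_{a\in D}\text{ under }Q_{e_u}.
\end{equation}
Take $a<b$ in $D$ and $e_u=b$. By (\ref{eq-match}) and Step 1, almost surely $G_b\le G_a$ on the support of $G_b$. The inequality then holds everywhere, because $G_b$ vanishes below its support and is constant on each interval outside it. We discard the null set on which any of these properties of the $G_a$ fails.

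\step5 We extend the model to all efforts by $F_e=\inf\{G_a:a\in D,\ a<e\}$, omitting $\theta$ from the notation. This is jointly measurable, non-increasing in $e$, and non-decreasing and right-continuous in $y$. Since $G_b\le F_e\le G_a$ for $a<e<b$, it is the cdf of a distribution on $(0,1)$.

Let $a<b$ belong to $D$, and let $d=\|G_a-G_b\|_\infty$ be attained at $y_0$. For $y\ge y_0$ we have $G_a(y)-G_b(y)\ge G_b(y_0)+d-G_b(y)$. Integrating over those $y\ge y_0$ where the right-hand side is positive gives $\int(G_a-G_b)\,dG_b\ge d^2/2$. By (\ref{eq-match}) and (\ref{eq-Q}),
$$\tfrac12\EE\|G_a-G_b\|_\infty^2\le\int(\xi(b)-\xi(a))\,dQ_b=\int_0^1[W(b,\delta_a,k)-W(b,\delta_b,k)]\,dk.$$
As $a\uparrow e$ and $b\downarrow e$ the right-hand side tends to zero, and the norm decreases. So for each fixed $e$, almost surely: $F_e$ is continuous; $\|F_{e'}-F_e\|_\infty\to0$ as $e'\to e$; and $F_e=G_e$ if $e\in D$.

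\step6 It remains to check that these cdfs generate $W$ and satisfy the limit in Definition \ref{def-model}. By (\ref{eq-Q}) and (\ref{eq-match}),
\begin{equation}\label{eq-goal}
W(e,p,k)=\PP_e(T_p(Y)\le k)
\end{equation}
when $e\in D$ and $p$ has finite support in $D$. For general $e$ and $p$, take $e_n\to e$ in $D$, and let $p_n$ be the image of $p$ under $a\mapsto\min\{n,\lceil na\rceil/n\}$, so that $p_n\to p$. By Step 5, Fubini's theorem and dominated convergence, almost surely $F_{e_n}\to F_e$ and $T_{p_n}\to T_p$ uniformly, with continuous limits. Hence the law of $T_{p_n}(Y)$ under $\PP_{e_n}$ converges weakly to that of $T_p(Y)$ under $\PP_e$. Since $W$ is continuous, (\ref{eq-goal}) holds at every continuity point $k$ of its right-hand side, and then at every $k$ by right-continuity.

Finally, (\ref{eq-uniform}) and (\ref{eq-goal}) give $W(e,\lambda,1-y)=1-\EE F_e(y)$ for $y\in(0,1)$. By Attainability, outside one null set $F_e(y)\downarrow0$ as $e\uparrow\infty$ for all rational $y<1$, and hence for all $y<1$. Discard this set and relabel performance by an increasing homeomorphism from $(0,1)$ onto $\RR$. The result is a performance model, and by (\ref{eq-standing}) and (\ref{eq-goal}) it generates $W$.
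\end{proof}

\subsection{What the success function reveals}\label{sec-id}

By definition $W$ is only the mean of the realized success rates. It nevertheless determines their distribution.

\begin{theorem}\label{thm-id}
Let two performance models generate $W$ and $\tilde W$. Suppose that for one budget $k_0\in(0,1)$ we have $W(e,p,k_0)=\tilde W(e,p,k_0)$ for all $e\in E$ and $p\in\Delta_{k_0}$. Then $W=\tilde W$. Moreover, for every $p$, $k$ and $a_1,\dots,a_n\in E$, the vector
$$\big(W^\theta(a_1,p,k),\dots,W^\theta(a_n,p,k)\big)$$
has the same distribution in the two models.
\end{theorem}

\begin{proof}
We may assume that $k<p(E)$. To recover the budget $k$, we let very strong agents absorb part of the budget $k_0$. For small $\varepsilon>0$ the measure $p^b=\varepsilon p+(k_0-\varepsilon k)\delta_b$ belongs to $\Delta_{k_0}$ for every $b\in E$. By (\ref{eq-standing}),
$$W(e,p^b,k_0)=\PP_e\big(\ip pX\le k+(k_0/\varepsilon-k)(1-X(b))\big).$$
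As $b\uparrow\infty$ we have $X(b)\uparrow1$, so these events decrease to $\{\ip pX\le k\}$. Thus $W(e,p,k)=\lim_bW(e,p^b,k_0)$, and $W=\tilde W$.

By (\ref{eq-laplace}), $L(e,tp+\sum_im_i\delta_{a_i})$ is the Laplace transform under $\PP_e$ of
$$(R,X(a_1),\dots,X(a_n)),\qquad\text{where }R=\ip pX.$$
So $W$ determines the law of this vector for each $e$. It therefore determines the law when $e$ is drawn from $p/p(E)$, independently of $\theta$. In that experiment $Y$ has, given $\theta$, the almost surely continuous cdf $1-T_p^\theta/p(E)$. Hence $R=T_p^\theta(Y)$ is uniform on $(0,p(E))$ and \emph{independent of} $\theta$, and $Y=s^\theta(p,R)$ almost surely. In particular $X(a_i)=W^\theta(a_i,p,R)$.

It follows that for bounded continuous $\varphi$ and almost every $r\in(0,p(E))$,
$$\EE\,\varphi\big((W^\theta(a_i,p,r))_i\big)=\EE\big[\varphi\big((X(a_i))_i\big)\mid R=r\big].$$
The right-hand side is determined by $W$. The left-hand side is right-continuous in $r$ by (\ref{eq-standing}), so it is the same in both models for every $r$, including $r=k$.
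\end{proof}

\emph{Co-monotonicity at $k_0$} requires that, for $p,p'\in\Delta_{k_0}$, the inequality $W(e,p,k_0)\ge W(e,p',k_0)$ holds for all $e$ if it holds for some $e$.

\begin{corollary}\label{cor-comon}
Let $W$ be generated by a regular model and let $k_0\in(0,1)$. Then $W$ satisfies Co-monotonicity at $k_0$ if and only if $W^\theta=W$ for almost every $\theta$.
\end{corollary}

\begin{proof}
By \citet[Theorem 1]{AC}, a market clearing function on $E\times\Delta_{k_0}$ is an RPF if and only if it is co-monotonic, continuous in $e$ and along segments of $\Delta_{k_0}$, strictly increasing in $e$ with limit $1$, and tends to $0$ at $(e,\delta_b)$ as $b\uparrow\infty$. This gives the `if' part. All these properties except the first pass from the $W^\theta$ to their average. So if $W$ is co-monotonic, it agrees at $k_0$ with a one-state model. By Theorem \ref{thm-id} each $W^\theta(e,p,k)$ is then almost surely constant. Apply this on a countable dense set of triples $(e,p,k)$ and use continuity.
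\end{proof}

\begin{remark}\label{rem-swap}
The joint distribution of success rates across different competitions is not identified, even for regular models. The example adapts the exchange of tails used in random utility \citep{Fi,Tu}. Let $\Lambda$ be the logistic cdf, and put $F^1_e(y)=\Lambda(y-e)$ and $F_e^2(y)=\Lambda(y-e\cdot\exp(-y))$. These agree at $y=0$. Let $F^{ij}_e$ equal $F^i_e$ for $y\le0$ and $F^j_e$ for $y>0$. Its RPF $W^{ij}$ equals $W^{ii}$ when $T_p(0)\le k$ and $W^{jj}$ otherwise, and $T_p(0)$ is the same in all four cases. Hence $W^{11}+W^{22}=W^{12}+W^{21}$. The four RPFs are distinct, since at a cutoff $s$ the log-odds of winning have slope $1$ in effort under $F^1$ and slope $\exp(-s)$ under $F^2$.
\end{remark}

\section{Additive noise}

We now let performance be effort plus noise. The state may change the noise distribution in any way, including its scale, skewness and tails.

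\begin{definition}
A performance model is \emph{additive} if $F^\theta_e(y)=F^\theta(y-e)$ for a random continuous cdf $F^\theta$. A mixed RPF is additive if some additive model generates it.
\end{definition}

\subsection{Characterization}

Add two groups of mass $m$ to a competition $p$. If their efforts are $e$ and $e'$, a member of the first wins with probability
$$V(e,e')=W(e,\;p+m\delta_e+m\delta_{e'},\;k).$$

\noindent\textbf{Reciprocity:} For all $p$, $k$, $m>0$, and all $a<b$ and $c<d$ in $E$,
$$\int_a^b[V(e,c)-V(e,d)]\,de=\int_c^d[V(e,a)-V(e,b)]\,de .$$

When $V$ is continuously differentiable this says that $\partial_2V(e,e')=\partial_2V(e',e)$. A marginal increase in the effort of either group takes the same mass of prizes from the other.

\begin{theorem}\label{thm-add}
A mixed RPF is additive if and only if it satisfies Reciprocity.
\end{theorem}

\begin{proof}
(Necessity) It is enough to consider one state, with noise cdf $F$. Put $x_a(y)=1-F(y-a)$. An agent in the first group with noise $z$ has performance $y=e+z$, and a fraction $u=1-F(z)$ of that group does better. For fixed $y$, the range $e\in[a,b]$ corresponds to $u\in[x_a(y),x_b(y)]$, and $dF(z)$ becomes $du$. By Tonelli's theorem the left-hand side of Reciprocity is
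$$\int_\RR\int_{x_a(y)}^{x_b(y)}\Big[\mathbf 1_{\{T_p(y)+mu+mx_c(y)\le k\}}-\mathbf 1_{\{T_p(y)+mu+mx_d(y)\le k\}}\Big]du\,dy.$$
This equals $\frac1m\int_\RR(\psi_{ac}-\psi_{bc}-\psi_{ad}+\psi_{bd})\,dy$, where $\psi_{ac}=(k-T_p-mx_a-mx_c)^+$. The last expression is unchanged when $(a,b)$ and $(c,d)$ are exchanged.

\bigskip

(Sufficiency) Fix a model that generates $W$, with standing $X$.

\step1 We show that $W$ is invariant to common shifts:
\begin{equation}\label{eq-shift}
W(e+t,p\dotplus t,k)=W(e,p,k)\quad\text{for all }t>0.
\end{equation}
Fix $n,m,k$ and consider the continuous vector field on $E^n$ with coordinates $V_i(\mathbf e)=W(e_i,m\sum_j\delta_{e_j},k)$. Reciprocity says that its integral around every rectangle parallel to two axes is zero. So it is the gradient of a function $\Phi$. By (\ref{eq-clear}) the sum $\sum_iV_i$ is constant. Thus $\Phi(\mathbf e+t\mathbf 1)-\Phi(\mathbf e)$ does not depend on $\mathbf e$, and $V_i(\mathbf e+t\mathbf 1)=V_i(\mathbf e)$. As $n$ and $m$ vary, the pairs $(e_1,m\sum_j\delta_{e_j})$ are dense in $E\times M$. Continuity gives (\ref{eq-shift}).

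\step2 By (\ref{eq-laplace}) and (\ref{eq-shift}), the law of $(X(e+z_1),\dots,X(e+z_n))$ under $\PP_e$ is the same for all $e$ at which it is defined. Also $\EE_eX(a)=1-\int_0^1W(e,\delta_a,k)\,dk$ is continuous in $a$, so the monotone function $X$ is almost surely continuous at each fixed point. Use these laws to construct a process on the rationals, and take right limits. This gives a random non-decreasing, right-continuous $H:\RR\to[0,1]$, almost surely continuous at each fixed point, such that $H_e:=H(\cdot-e)$ has on $E$ the finite-dimensional distributions of $X$ under $\PP_e$.

Since $X$ has limit $1$, so does $H$. Of two agents with efforts $e$ and $e+z$ and conditionally independent performances, almost surely exactly one outperforms the other. Hence $\EE H(z)+\EE H(-z)=1$, and $H(-\infty)=0$ almost surely. So $H$ is a random cdf.

\step3 Integrate Reciprocity against $\exp(-k)$, use (\ref{eq-laplace}), divide by $m$ and let $m\downarrow0$. For $p=\sum_im_i\delta_{a_i}$ and $\varphi(h)=\exp(-\sum_im_ih(a_i))$, bounded convergence gives
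$$\int_a^b\EE\big[\varphi(H_u)(H_u(d)-H_u(c))\big]du=\int_c^d\EE\big[\varphi(H_u)(H_u(b)-H_u(a))\big]du .$$
Both sides are unchanged if $a,b,c,d$ and the $a_i$ are translated together, so these points may be any real numbers with $a<b$ and $c<d$. By uniqueness of Laplace transforms the identity holds for every measurable $\varphi\ge0$ on the space of cdfs. It says that the $\sigma$-finite measure
$$\nu(B)=\int_\RR\EE\int_\RR\mathbf 1_B(u,v,H_u)\,dH_u(v)\,du$$
is invariant under exchanging $u$ and $v$. Integrate the function $(u,v,h)\mapsto\mathbf 1_{[0,1]}(v)\varphi(h(\cdot+u))$ before and after the exchange. Since $H$ has total mass one, we obtain
\begin{equation}\label{eq-palm}
\EE\,\varphi(H)=\EE\int_\RR\varphi(H(\cdot+z))\,dH(z).
\end{equation}
In particular, let $\varphi(h)$ be the jump of $h$ at zero. The left-hand side vanishes, and the right-hand side is the expected sum of the squared jumps of $H$. So $H$ is almost surely continuous.

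\step4 Take $H$ as the state, and let the noise be $-Z$, where $Z$ has cdf $H$. In this additive model an agent with effort $e$ has standing $a\mapsto H(a-e+Z)$. By (\ref{eq-palm}) it has the same law as $H_e$. By Step 2 and (\ref{eq-standing}), the model reproduces $W(e,p,k)$ for finitely supported $p$.

For general $p$, take finitely supported $p_n\to p$. The standing is bounded and continuous, so its integrals against $p_n$ converge to its integral against $p$. As in Step 6 of the proof of Theorem \ref{thm-char}, continuity of $W$ shows that the model reproduces $W(e,p,k)$ as well.
\end{proof}

\begin{remark}
Reciprocity cannot be replaced by (\ref{eq-shift}), one of the two invariance axioms of \citet{AC}. Let performance be $g(e+\theta)$ plus logistic noise, where $g(u)=u+\frac12\sin u$ and $\theta$ is uniform on $[0,2\pi]$. This regular model satisfies (\ref{eq-shift}). The log-odds of $W^\theta(e,\delta_b,k)$ are $g(e+\theta)-g(b+\theta)+\Lambda^{-1}(k)$. At the efforts where they are steepest, their value modulo $2\pi$ is $\Lambda^{-1}(k)-g(b+\theta)$. The law of this value depends on $k$, because $g(b+\theta)$ is not uniform modulo $2\pi$. In an additive model, changing $k$ only translates the function $W^\theta(\cdot,\delta_b,k)$, so this law could not depend on $k$. By Theorem \ref{thm-id} no additive model generates $W$.
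\end{remark}

\subsection{Uniqueness of the representation}

Additivity removes the ambiguity in Remark \ref{rem-swap}. To \emph{center} a cdf is to translate it so that its lowest median is zero.

\begin{proposition}\label{prop-unique}
Let $k_0\in(0,1)$. Two additive models generate the same winning probabilities at $k_0$ on $E\times\Delta_{k_0}$ if and only if the centered version of $F^\theta$ has the same law in both.
\end{proposition}

\begin{proof}
Translating $F^\theta$ does not change $W^\theta$. This proves the `if' part and lets us assume that all cdfs are centered. Then $s^\theta(\delta_b,\frac12)=b$, so
$$F^\theta(y)=1-W^\theta(b-y,\delta_b,\tfrac12)\quad\text{for }y<b.$$
Given $y_1,\dots,y_n$, choose $b\in E$ above all of them. By Theorem \ref{thm-id}, $(F^\theta(y_i))_i$ has the same law in both models. These laws determine the law of $F^\theta$.
\end{proof}

The case of one state is Proposition 1 of \citet{AC}. The last display and Theorem \ref{thm-id} also show that if an additive model generates an RPF, then its centered noise cdf is almost surely constant. So an RPF, viewed at all budgets, has an additive representation with one state exactly when it satisfies Reciprocity.

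\section{Inequalities of bounded order}

One might hope that the first few orders of Total Monotonicity imply the rest, at least under Reciprocity. They do not.

\begin{proposition}\label{prop-order}
For every $n\ge1$ there is a CSF that satisfies Scale Invariance, Attainability, Reciprocity, and all inequalities (\ref{eq-TM}) of order at most $n$, but is not a mixed RPF.
\end{proposition}

\begin{proof}
Let $N_1,N_2$ be distinct normal cdfs with mean zero. Put $F^1=\frac34N_1+\frac14N_2$, $F^2=\frac14N_1+\frac34N_2$ and $F^0=\frac12(F^1+F^2)$. Let $f^j$ be the densities and $W^j$ the corresponding additive RPFs. With $\eta=2^{-(n+1)}$ define
$$W=\frac{W^1+W^2-\eta W^0}{2-\eta}.$$
For a performance $y$ let $x^j(a)=1-F^j(y-a)$. For $j=1,2$ we have $f^j\ge f^0/2$. Hence $\ip q{x^j}\ge\ip q{x^0}/2$ for every strengthening $q$, and by concavity
$$1-\exp(-\ip q{x^j})\ge\tfrac12\big(1-\exp(-\ip q{x^0})\big).$$
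Also, at each $y$ one of $\ip p{x^1},\ip p{x^2}$ is at most $\ip p{x^0}$ and the other is at least $\ip p{x^0}$. Integrating over $y$ in (\ref{eq-standing}) therefore gives
$$W^1+W^2\ge\tfrac12W^0,\qquad(1-W^1)+(1-W^2)\ge\tfrac12(1-W^0),$$
so $0\le W\le1$. Similarly, if $I_j$ is the value of (\ref{eq-product}) under $F^j$ for at most $n$ strengthenings, then $I_1+I_2\ge\eta I_0$. This proves the required inequalities. The other required properties are preserved by affine combinations.

If $W$ were a mixed RPF, it would be additive by Theorem \ref{thm-add}. The identity $(1-\frac\eta2)W+\frac\eta2W^0=\frac12(W^1+W^2)$ would then give two additive models for one CSF. The first gives positive probability to the centered cdf $F^0$ and the second does not, contradicting Proposition \ref{prop-unique}.
\end{proof}

\section{Applications}

\subsection{Measuring aggregate risk}

By Theorem \ref{thm-id}, the variance across states of the success rate at a given effort can be recovered from $W$. There is a simple formula, in terms of how much agents are hurt by the entry of others like themselves.

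\begin{proposition}
If a performance model generates the CSF $W$, then
$$\operatorname{Var}W^\theta(e,p,k)=-2\,\frac{d}{dm}\bigg|_{m=0+}\int_0^kW(e,p+m\delta_e,r)\,dr\;-\;W(e,p,k)^2 .$$
\end{proposition}

\begin{proof}
By (\ref{eq-standing}) the integral is $\EE_e(k-\ip pX-mX(e))^+$. Its right derivative at zero is $-\EE_e[X(e)\mathbf 1_{\{\ip pX<k\}}]$. The inequality may be made weak, since $W$ is continuous in $k$. Conditional on $\theta$, the expectation is then
$$\int_{s^\theta(p,k)}^\infty(1-F^\theta_e)\,dF^\theta_e=\tfrac12W^\theta(e,p,k)^2.\qedhere$$
\end{proof}

\subsection{The large Tullock contest}

A performance model also defines contests with finitely many agents and one prize: draw the state, draw performances independently, and reward the best. Tullock's CSF, in its general ratio form, gives agent $i$ the probability $g(e_i)/\sum_jg(e_j)$. \citet{AC} point out that several proposed continuum versions of it can exceed one. Among mixed RPFs it has exactly one counterpart, and that counterpart has no aggregate risk.

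\begin{proposition}
Let $g:E\to(0,\infty)$ be continuous, strictly increasing and unbounded. Suppose that a performance model generates a CSF $W$ and yields Tullock's probabilities for every finite number of agents. Then for each $e$, $p$ and $k<p(E)$, almost surely
$$W^\theta(e,p,k)=W(e,p,k)=1-\exp(-tg(e)),$$
where $t>0$ solves $\int[1-\exp(-tg(a))]\,dp(a)=k$.
\end{proposition}

\begin{proof}
Effort $e$ beats rivals with efforts $a_1,\dots,a_n$ with probability $\EE_e\prod_j(1-X(a_j))$. These moments determine the finite-dimensional distributions of $X$. By (\ref{eq-standing}) and continuity they determine $W$. The regular one-state model $F_e(y)=\exp(-g(e)\exp(-y))$ yields Tullock's probabilities and generates the displayed function. Theorem \ref{thm-id} completes the proof.
\end{proof}

The formula itself is the large-population inclusion probability for successive sampling \citep{Ro}, which is the procedure behind the multi-prize contest of \citet{CR}. The proposition shows that allowing common shocks produces no other candidate.

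\end{document}
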